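\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathbb{I}}

\begin{document}

\title{A Short Proof of the Expressivity of\\ Pulse-Based Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pulse-based quantum neural network receives its input through a drift Hamiltonian and is trained by shaping control pulses. Tao, Hu and Wu gave a criterion for such a model to approximate arbitrary functions: the control Hamiltonians should generate $su(d)$. Their proof computes an infinite-dimensional Lie algebra and then appeals to the theory of ensemble controllability. In this paper, the criterion is derived directly from two matrix identities. We first average the drift over signed permutations, which turns any of its expectation values into a phase on a single level. We then conjugate a fixed coupling by this phase and by its opposite, which produces a cosine. The Stone--Weierstrass theorem completes the proof. The argument uses no ensemble controllability theorem, no induction on commutators and no spectral analysis of the encoding. It also identifies the exact condition on the encoding, unstated in the original criterion, under which the criterion holds.
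\end{abstract}

\section{Introduction}

Quantum neural networks (QNNs) can be parameterized either by the angles of a gate sequence or by the pulses that drive the hardware. In both cases, a basic question is whether the model can approximate every target function whose values lie in the range of the measured observable.

For gate-based models, this question has been approached through Fourier analysis. Repeated uploading of the data enlarges the spectrum of the output~\cite{schuld}, and universal approximation results are known even for a single qubit~\cite{perez,yu}.

For pulse-based models, Tao, Hu and Wu~\cite{thw} approached it through control theory. Their main result~\cite[Theorem~2]{thw} asserts that a $d$-level model is universal when its control Hamiltonians generate $su(d)$. Later studies~\cite{tw,tww} quote this result, and we know of no other proof of it. The proof has two parts. An induction on monomials, with separate cases for degenerate and non-degenerate encoding Hamiltonians, is used to generate all $su(d)$-valued polynomials by commutators. The passage from this Lie algebra to actual pulses~\cite[Theorem~1]{thw} is then referred to the ensemble controllability theory of Zhang and Li~\cite{zl}. Iterated commutators followed by polynomial approximation are the usual method in that field~\cite{lk,bcr,robin}.

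Pulse design offers more direct tools. Pryor and Khaneja~\cite{pk} synthesized position-dependent rotations of a spin-$1/2$ as cosine series, using a field gradient that can be switched off and reversed at will. Their construction is the closest precursor of ours. It does not apply as it stands to a pulse-based QNN, whose drift acts on all $d$ levels, is always on, and couples several variables to operators that need not commute. A second tool, averaging over a group of fast pulses, comes from dynamical decoupling~\cite{vkl}. Wocjan \emph{et al.}~\cite{wocjan} showed by representation theory that suitable groups can even apply a prescribed linear map to an unknown Hamiltonian.

The contribution of this paper is to observe that one elementary average supplies exactly the reversible gradients that the cosine construction needs, in any dimension and for any number of variables. Together, the two tools replace both parts of the earlier proof. The outside results used to prove the main theorem are standard estimates for matrix exponentials, the closed subgroup theorem for $SU(d)$, and the Stone--Weierstrass theorem.

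Section~\ref{sec:model} describes the model and three rules for combining pulses. Section~\ref{sec:main} proves the criterion and deduces the other criterion of~\cite{thw} from it. Section~\ref{sec:examples} illustrates the construction on single-qubit models, and Section~\ref{sec:conclusion} concludes.

\section{From control pulses to simulable Hamiltonians}
\label{sec:model}

The model of~\cite{thw} is the $d$-level system
\begin{equation}\label{eq:model}
\ket{\dot\psi(t;\bx)}=-i\Big[H_0(\bx)+\sum_{k=1}^p\theta_k(t)H_k\Big]\ket{\psi(t;\bx)},
\qquad H_0(\bx)=\sum_{j=1}^m x_jD_j,
\end{equation}
with Hermitian matrices $D_j$ and $H_k$, input $\bx\in\cX\subseteq\mathbb{R}^m$, and a fixed initial state $\ket{\psi_0}$. As in the theorems of~\cite{thw}, no bound is placed on the amplitude or the duration $T$ of the pulse $\Theta=(\theta_1,\dots,\theta_p)$. Piecewise-constant pulses will be enough. If $U(\bx;\Theta)$ denotes the propagator at time $T$, the output is
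\begin{equation}\label{eq:output}
f(\bx;\Theta)=\bra{\psi_0}U(\bx;\Theta)^\dagger M\,U(\bx;\Theta)\ket{\psi_0}.
\end{equation}
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the observable $M$. We assume $\lambda_{\min}<\lambda_{\max}$, since otherwise there is nothing to approximate. Subtracting a multiple of $\Id$ from $H_0(\bx)$ changes only a global phase, so we take $H_0(\bx)$ to be traceless. The hypothesis on the controls is that they generate the Lie algebra
\begin{equation}\label{eq:larc}
\{iH_1,\dots,iH_p\}_{LA}=su(d).
\end{equation}

Let $\cX$ be compact, and for a matrix function $A$ on $\cX$ let $\|A\|$ be the supremum of the operator norm of $A(\bx)$. For Hermitian matrices, and hence for Hermitian matrix functions, we have the standard perturbation and Trotter estimates (see, e.g.,~\cite{trotter})
\begin{equation}\label{eq:estimates}
\|e^{-iA}-e^{-iB}\|\le\|A-B\|,\qquad
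\Big\|\Big(\prod_{r}e^{-iA_r/N}\Big)^{N}-e^{-i\sum_rA_r}\Big\|
\le\frac{1}{2N}\Big(\sum_r\|A_r\|\Big)^2.
\end{equation}

Denote by $\cR$ the closure in this norm of the set of propagators $U(\cdot\,;\Theta)$. Pulses can be concatenated, so $\cR$ is closed under products. We call a continuous traceless Hermitian matrix function $A$ \emph{simulable} if $e^{-itA}\in\cR$ for all $t\ge0$. The following rules are familiar in geometric control~\cite{jk,dalessandro,bpt}, and we include their proof.

\begin{proposition}\label{prop:rules}
Assume \eqref{eq:larc}.
\begin{enumerate}
\item[(a)] Nonnegative linear combinations and uniform limits of simulable Hamiltonians are simulable.
\item[(b)] $H_0$ is simulable, and $\cR$ contains every constant in $SU(d)$. Thus every constant traceless Hermitian matrix is simulable.
\item[(c)] If $A$ is simulable, then so is $UAU^\dagger$ whenever $U,U^\dagger\in\cR$, and also whenever $U$ is a constant unitary.
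\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{eq:estimates} and rescaling of time.

For (b), constant pulses show that $H_0+sH_k$ is simulable for every real $s$. Dividing by $|s|$ and letting $s\to\pm\infty$, we find that $\pm H_k$ are simulable. So $\cR$ contains the closure of the group generated by the matrices $e^{-itH_k}$, $t\in\mathbb{R}$. A closed subgroup of $SU(d)$ is a Lie subgroup, and the Lie algebra of this one contains every $iH_k$. By \eqref{eq:larc} and the connectedness of $SU(d)$, it is the whole group.

Part (c) follows from $e^{-itUAU^\dagger}=Ue^{-itA}U^\dagger$. A constant unitary can be brought into $SU(d)$ by a phase, which does not affect $UAU^\dagger$.
\end{proof}

\section{Two identities for the expressivity of pulse-based models}
\label{sec:main}

We call the model \emph{expressive} on a compact set $\cX$ if every continuous $f_0:\cX\to[\lambda_{\min},\lambda_{\max}]$ is a uniform limit of outputs \eqref{eq:output}.

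One condition on the encoding cannot be avoided. If $H_0(\bx)=H_0(\bx')$, every pulse gives the same output at $\bx$ and $\bx'$. We therefore call the encoding \emph{faithful} on $\cX$ if the traceless Hamiltonian $H_0$ is injective on $\cX$. When $\cX$ has an interior point, this says that the traceless parts of $D_1,\dots,D_m$ are linearly independent. The condition is not stated in~\cite[Theorem~2]{thw}, but that theorem fails without it, for example when $D_1=D_2$ and $\cX=[-1,1]^2$. There is no other obstruction.

\begin{theorem}\label{thm:main}
Let $\cX$ be compact and suppose that $\{iH_1,\dots,iH_p\}_{LA}=su(d)$. For any initial state and any non-scalar observable, the model \eqref{eq:model} is expressive on $\cX$ if and only if the encoding is faithful on $\cX$.
\end{theorem}

\begin{proof}
Necessity was just explained, so assume that the encoding is faithful. Choose an orthonormal basis $\ket1,\dots,\ket d$ with $M\ket1=\lambda_{\max}\ket1$ and $M\ket2=\lambda_{\min}\ket2$, and put
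\[
Q=\ket1\!\bra1-\Id/d,\qquad X=\ket1\!\bra2+\ket2\!\bra1 .
\]
For a unit vector $\ket v$, let $\phi_v(\bx)=\bra vH_0(\bx)\ket v$. Let $\Phi$ be the real linear span of all the functions $\phi_v$ and the constant $1$. We use Proposition~\ref{prop:rules} throughout.

\medskip
\noindent\emph{Step 1: $\phi Q$ is simulable for every $\phi\in\Phi$.}
Let $G$ be the finite group of matrices that fix $\ket1$ and permute $\ket2,\dots,\ket d$ with arbitrary signs. When a matrix is averaged over conjugation by $G$, the signs cancel its off-diagonal entries and the permutations equalize its last $d-1$ diagonal entries. The first diagonal entry and the trace are unchanged. For traceless $A$, this gives
\begin{equation}\label{eq:average}
\frac1{|G|}\sum_{S\in G}SAS^\dagger=\frac{d}{d-1}\bra1A\ket1\,Q .
\end{equation}
Take $A=VH_0V^\dagger$, where $V$ is a constant unitary with $V\ket v=\ket1$. Then \eqref{eq:average} shows that $\phi_vQ$ is simulable. If $v,v_2,\dots,v_d$ is an orthonormal basis, then $\operatorname{tr}H_0=0$ gives $-\phi_v=\phi_{v_2}+\dots+\phi_{v_d}$, so $-\phi_vQ$ is simulable too. The constants $\pm Q$ are simulable, and the claim follows by taking nonnegative combinations.

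\medskip
\noindent\emph{Step 2: $gX$ is simulable for every continuous $g:\cX\to\mathbb{R}$.}
Let $\phi\in\Phi$. By Step~1, both $e^{i\phi Q}$ and $e^{-i\phi Q}$ belong to $\cR$. Conjugation by $e^{i\phi Q}$ multiplies $\ket1\!\bra2$ by $e^{i\phi}$ and $\ket2\!\bra1$ by $e^{-i\phi}$, so
\begin{equation}\label{eq:cosine}
e^{i\phi Q}Xe^{-i\phi Q}+e^{-i\phi Q}Xe^{i\phi Q}=2(\cos\phi)\,X .
\end{equation}
Since $\pm X$ are simulable, so are $\pm(\cos\phi)X$. Hence $gX$ is simulable for every $g$ in
\[
\mathcal{A}=\operatorname{span}_{\mathbb{R}}\{\cos\phi:\phi\in\Phi\}.
\]
This space contains $1$, and it is an algebra because $2\cos\phi\cos\phi'=\cos(\phi+\phi')+\cos(\phi-\phi')$. It also separates points. Indeed, for $\bx\ne\bx'$ the Hermitian matrix $H_0(\bx)-H_0(\bx')$ is nonzero, so $\phi_v(\bx)\ne\phi_v(\bx')$ for some $v$, and a suitable $a\phi_v+b\in\Phi$ equals $0$ at $\bx$ and $\pi$ at $\bx'$. By the Stone--Weierstrass theorem, $\mathcal{A}$ is uniformly dense in $C(\cX,\mathbb{R})$. The claim follows by taking limits.

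\medskip
\noindent\emph{Step 3: readout.}
Given a continuous target $f_0$, choose $V_0\in SU(d)$ with $V_0\ket{\psi_0}=\ket1$ and set
\[
g=\arccos\sqrt{\frac{f_0-\lambda_{\min}}{\lambda_{\max}-\lambda_{\min}}}.
\]
By Step~2, $e^{-igX}V_0\in\cR$. This operator sends $\ket{\psi_0}$ to $\cos g\ket1-i\sin g\ket2$, in which the expectation of $M$ is
\[
\lambda_{\max}\cos^2g+\lambda_{\min}\sin^2g=f_0 .
\]
For every $\delta>0$, some pulse has its propagator within $\delta$ of $e^{-igX}V_0$. Its output is within $2\|M\|\delta$ of $f_0$ on all of $\cX$.
\end{proof}

\begin{remark}
Identity \eqref{eq:average} is an instance of the group averaging of~\cite{vkl,wocjan}. Identity \eqref{eq:cosine} is the device of~\cite[Section~III]{pk}, placed on two of the $d$ levels. Up to a relative phase, the state in Step~3 is the target state used in~\cite{thw}. Step~1 settles two points at once that a commutator proof must also address: the drift runs only forward in time, and only the sum $\sum_jx_jD_j$ is given as a generator. The induction in~\cite{thw} takes the individual terms $x_jD_j$ as available.
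\end{remark}

The statements in~\cite{thw} do not specify a norm or require a compact domain. Theorem~\ref{thm:main} already covers arbitrary labels on a finite dataset, and uniform approximation of a continuous target on each compact part of a domain. It also covers discontinuous targets and unbounded domains under the mean squared error, or any other $L^q$ loss.

\begin{corollary}\label{cor:measurable}
Assume \eqref{eq:larc}. Let the encoding be faithful on a Borel set $\cX\subseteq\mathbb{R}^m$, let $\mu$ be a Borel probability measure on $\cX$, and let $1\le q<\infty$. Then every measurable $f_0:\cX\to[\lambda_{\min},\lambda_{\max}]$ is a limit of outputs in $L^q(\mu)$.
\end{corollary}

\begin{proof}
By Lusin's theorem, $f_0$ has a continuous restriction to some compact $K\subseteq\cX$ with $\mu(\cX\setminus K)<\delta$. Theorem~\ref{thm:main} gives an output $f$ within $\delta$ of $f_0$ on $K$. All outputs take values in $[\lambda_{\min},\lambda_{\max}]$, so $\int|f-f_0|^q\,d\mu\le\delta^q+\delta(\lambda_{\max}-\lambda_{\min})^q$.
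\end{proof}

The ensemble criterion~\cite[Theorem~1]{thw}, which was stated for analytic targets and served as an input to the earlier proof, now becomes a consequence.

\begin{corollary}\label{cor:ensemble}
Suppose that the matrix polynomials $iH_0(\bx),iH_1,\dots,iH_p$ generate the Lie algebra $\mathbb{R}[x_1,\dots,x_m]\otimes su(d)$. Then the model is expressive on every compact subset of $\mathbb{R}^m$, and the conclusion of Corollary~\ref{cor:measurable} holds on every Borel subset.
\end{corollary}

\begin{proof}
Evaluation at $\bx=0$ preserves commutators and annihilates $H_0$, which gives \eqref{eq:larc}. If $H_0(\bx)=H_0(\bx')$, then all the generators, and hence all elements of the Lie algebra, agree at $\bx$ and $\bx'$. Applied to the elements $x_jB$ with $0\ne B\in su(d)$, this gives $\bx=\bx'$. So the encoding is faithful on $\mathbb{R}^m$.
\end{proof}

\begin{remark}
For uniform approximation, neither continuity nor compactness can simply be dropped. By the first estimate in \eqref{eq:estimates}, each output is Lipschitz in $\bx$, so a uniform limit of outputs is uniformly continuous. This excludes even the analytic function $\sin\frac1{1-x}$ on $(-1,1)$. On a bounded domain with an encoding faithful on its closure, Theorem~\ref{thm:main} applied to the closure shows that uniform continuity is also sufficient.
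\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only that $H_0$ is continuous and injective, so it applies unchanged to nonlinear encodings and to drifts with a constant term. Nothing is lost by working on two levels, either. The unitary conjugates of $X$ include the three Pauli matrices on each pair of levels, and these span the traceless Hermitian matrices. Step~2 and Proposition~\ref{prop:rules} therefore show that every continuous traceless Hermitian function on $\cX$ is simulable.
\end{remark}

\section{Explicit examples}
\label{sec:examples}

We apply the construction to the two single-qubit models that were trained numerically in~\cite{thw}. In both, $M=\sigma_{\rm z}$, so that $Q=\sigma_{\rm z}/2$, $X=\sigma_{\rm x}$ and $G=\{\Id,\sigma_{\rm z}\}$.

\subsection{The synthesis of univariate functions}

Let the Hamiltonian be $x\sigma_{\rm z}+\theta_1(t)\sigma_{\rm x}+\theta_2(t)\sigma_{\rm y}$. Approximate the angle $g$ of Step~3 by a finite sum $\tilde g=\sum_rc_r\cos\phi_r$, where $\phi_r(x)=\omega_rx+b_r$ and $\omega_r\ge0$. By \eqref{eq:estimates} and \eqref{eq:cosine}, the sequence
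\[
W_N=\Big[\prod_r\prod_{s=\pm1}e^{is\phi_rQ}\,e^{-ic_r\sigma_{\rm x}/(2N)}\,e^{-is\phi_rQ}\Big]^N
\]
satisfies
\[
\|W_N-e^{-ig\sigma_{\rm x}}\|\le\max_{\cX}|g-\tilde g|+\frac1{2N}\Big(\sum_r|c_r|\Big)^2 .
\]
The factor $e^{-i\omega_rxQ}$ is free evolution for a time $\omega_r/2$. Its inverse is the same evolution conjugated by a $\pi$ pulse about the ${\rm x}$ axis. All other factors are independent of $x$ and are approximated arbitrarily well by short, strong pulses. The total free evolution time is $2N\sum_r\omega_r$.

\subsection{The separation of input variables}

Let the Hamiltonian be $x_1\sigma_{\rm x}+x_2\sigma_{\rm y}+\theta_1(t)\sigma_{\rm x}+\theta_2(t)\sigma_{\rm z}$. If $V$ is the Hadamard gate, then $A=VH_0V^\dagger=x_1\sigma_{\rm z}-x_2\sigma_{\rm y}$, and \eqref{eq:average} is the ordinary spin echo
\[
\tfrac12\left(A+\sigma_{\rm z}A\sigma_{\rm z}\right)=x_1\sigma_{\rm z}.
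\]
More generally, a state with Bloch vector $(n_1,n_2,n_3)$ gives $\phi_v=n_1x_1+n_2x_2$. Thus $\Phi$ consists of all affine functions, and Step~2 is Fourier synthesis in two variables. A third variable can be encoded through $\sigma_{\rm z}$, but a fourth cannot: by Theorem~\ref{thm:main}, an expressive $d$-level model of the form \eqref{eq:model} on $[-1,1]^m$ exists exactly when $m\le d^2-1$.

\section{Concluding remarks}
\label{sec:conclusion}

The expressivity of a fully controlled pulse-based QNN follows from two identities. The first makes the expectation values of the encoding Hamiltonian available as phases, and the second turns these phases into cosines whose rotation angles add. The model thereby emulates a classical network with one hidden layer of cosine units, and it is universal precisely when the encoding distinguishes the inputs.

Like the criterion it proves, the argument allows unbounded amplitudes and durations. We have made no attempt to shorten the pulses, and the group $G$ was chosen for ease of verification rather than for its size. The argument also uses all of $SU(d)$, so it does not decide the expressivity of the models with dynamical symmetry studied in~\cite{tww}. Finding a substitute for \eqref{eq:average} in that setting would be a natural next step.

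\end{document}
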